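\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\tind}{t_{\mathrm{ind}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tcor}{t_{\mathrm{cor}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}

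\title[What the distance to reversibility buys]{What the distance to reversibility buys: optimal variance and sampling time of lifted Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Markov chain entropy game of Choi and Wolfer, the $f$-divergence from a generator to the reversible generators is read as the gain due to non-reversibility. We quantify this gain. Fix an irreducible $\pi$-reversible generator $M$ on a finite set. Consider all finite lifts, of any size, that use no edge more often than $M$ and lie within distance $V>0$ of reversibility. If the distance is at least quadratic in the edge biases, then the optimal asymptotic covariances, approached for all observables at once, are exactly those of the reversible chains obtained by adding to $M$ resampling moves of total rate $2V/\kappa$. Here $\kappa$ is an explicit constant depending only on $f$. If the distance is at most quadratic, then the optimal mean time per independent sample is $(1+o(1))T_*(V)$, where $T_*(V)$ is the value of a convex multicommodity flow problem, provided that $VT_*(V)$ is large compared with one plus the entropy of $\pi$. In that regime $T_*(V)$ is also the optimal mixing time up to absolute constants. Both hypotheses hold for the Kullback--Leibler and Hellinger divergences. The first also holds for total variation and for entropy production.
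\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

This paper asks how much a Markov chain can be improved by moving it a prescribed distance away from reversibility. The data are an irreducible $\pi$-reversible generator $M$ on a finite set $\X$, a convex function $f$ and a budget $V>0$. A probabilist may replace $M$ by a lift $L$. This is a chain that may carry a hidden variable, has stationary marginal $\pi$ on $\X$, and crosses no edge more often than $M$ does. The constraint is
\begin{equation}\label{eq:budget}
\Delta(L):=\inf_{M'}D_f(M'\|L)\leq V,
\end{equation}
where $M'$ ranges over the generators reversible for the stationary law of $L$. Formal definitions are in Section \ref{sec:prelim}.

The question comes from the entropy game of \citet{CW23}. There the probabilist chooses a generator $L$, Nature chooses a reversible $M'$, and Nature pays $D_f(M'\|L)$. Thus $\Delta(L)$ is the payoff against Nature's best reply. Choi and Wolfer analyze the equilibria of this game and ask whether it has a sequential version. They also propose to regard the payoff as the performance gained from non-reversibility, but they do not relate it to a measure of performance. How small can the variance of time averages be under \eqref{eq:budget}? How quickly can independent samples be produced?

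Two lines of earlier work bear on these questions. In the Monte Carlo literature, irreversible perturbations are known never to increase the asymptotic variance; see \citet{Bie16} and \citet{RS16}. Lifting was introduced by \citet{DHN00}, and \citet{CLP99} characterized the fastest lift up to constants by a multicommodity flow problem. See \citet{ATS17} and \citet{EL24} for later developments. These results put no price on irreversibility.

In stochastic thermodynamics the price is entropy production. It enters lower bounds on the variance of time averages due to \citet{HLG23} for occupation times, \citet{DGS23} for diffusions, and \citet{MI26} for jump processes. We know of no earlier converse valid for a general reference chain. The least entropy production needed to carry one given law to another is studied by \citet{D22} and \citet{VS23}. Sampling is a different task, since all starting points must be carried to $\pi$ through the same edges while the chain remains stationary.

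Our contributions are the following.
\begin{enumerate}
\item We solve the variance problem exactly, for every $M$ and $V$ and every divergence whose constant $\kappa$ in \eqref{eq:kappa} is positive (Theorem \ref{thm:var}). Each admissible lift is at best as good as a \emph{reversible} chain on $\X$, namely $M$ with added resampling moves of total rate $2V/\kappa$. This half adapts an inequality of \citet{DGS23}. The main point is the converse: admissible lifts match each such reversible chain to any precision, for all observables at once, although they move only along the edges of $M$. In particular, one unit of entropy production is worth exactly one resampling, whatever the geometry of $M$.

\item For divergences whose constant $K$ in \eqref{eq:kappa} is finite, we determine the optimal time per independent sample up to a factor $1+\varepsilon$ and an additive error of order $K(1+H(\pi))/(\varepsilon^2V)$, where $H$ is the Shannon entropy (Theorem \ref{thm:mix}). The answer is the value of a game in which Nature chooses a metric. This gives a continuous-time version of the Chen--Lov\'asz--Pak theorem under a budget.

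\item We show that the lower bounds, under the same assumptions, apply to sequential play of the entropy game in which the probabilist switches autonomously among $\pi$-stationary generators. The value of the game then serves as the budget (Corollary \ref{cor:game}).
\end{enumerate}

These results describe what is possible in principle. Our lifts are large and use global knowledge of $M$. Moves of the hidden variable are charged in \eqref{eq:budget}, but their rates are not otherwise limited. The two theorems use different lifts, and we give no burn-in bound for those of Theorem \ref{thm:var}.

Section \ref{sec:prelim} introduces lifts, their cost and the measures of performance. Section \ref{sec:main} states the results and gives examples. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notations}
Throughout, $n=|\X|\geq2$, logarithms are natural and $H(\pi)=-\sum_x\pi(x)\log\pi(x)$. A \emph{flow} on a finite set is an antisymmetric function $\Theta(u,v)$, and $\dv\Theta(u)=\sum_v\Theta(u,v)$. For a function $g$ we write $\nabla g(u,v)=g(v)-g(u)$ and $\bar g(u,v)=g(u)+g(v)$. A sum $\sum_e$ runs over unordered pairs $e=\{u,v\}$. With these conventions,
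\begin{equation}\label{eq:parts}
\sum_ug(u)\dv\Theta(u)=-\sum_e\Theta\,\nabla g .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Lifts and their distance to reversibility}

Let $L$ be a generator on a finite set $\Y$ with a positive stationary law $\hp$. For $u\neq v$ put
\[
q(u,v)=\hp(u)L(u,v),\qquad s(u,v)=\frac{q(u,v)+q(v,u)}2,\qquad j(u,v)=\frac{q(u,v)-q(v,u)}2 .
\]
The \emph{edges} of $L$ are the pairs with $s>0$, and sums involving $s$ are restricted to them. The \emph{bias} of an edge is $a=|j|/s\in[0,1]$. Stationarity says that $\dv j=0$. The adjoint $L^*$ in $\ell^2(\hp)$ and the Dirichlet form therefore satisfy
\begin{equation}\label{eq:adjoint}
\hp\,L^*g=\dv(s\nabla g-j\bar g),\qquad \Dir_L(g):=\langle g,-Lg\rangle_{\hp}=\sum_es(\nabla g)^2 .
\end{equation}
Conversely, a positive law $\hp$, a symmetric $s$ and a divergence-free flow $j$ with $|j|\leq s$ define a $\hp$-stationary generator. It is irreducible if its edges form a connected graph.

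For the reference generator $M$ we write $c(x,y)=\pi(x)M(x,y)$, and $\mathsf E$ denotes its set of edges.

\begin{definition}[Lift]
A \emph{lift} of $M$ is an irreducible generator $L$ on a finite set $\Y$, together with a map $p:\Y\to\X$ that sends $\hp$ to $\pi$ and satisfies
\[
\sum_{u\in p^{-1}(x),\,v\in p^{-1}(y)}s(u,v)\leq c(x,y)\qquad\text{for all }x\neq y.
\]
We write $(Y_t)$ for the chain and $X_t=p(Y_t)$. The sets $p^{-1}(x)$ are the \emph{fibres}. A function $h$ on $\X$ is identified with $h\circ p$.
\end{definition}

This includes the continuous-time form of the lifts of \citet{CLP99}, and every $\pi$-stationary $L$ on $\X$ with $(L+L^*)/2=M$.

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$, and put $f(0)=f(0+)$. Recall that
\[
D_f(M'\|L)=\sum_{u\neq v}\hp(u)L(u,v)f\big(M'(u,v)/L(u,v)\big).
\]
We use the lower semicontinuous convention $0f(m/0)=m\lim_{t\to\infty}f(t)/t$, with value $0$ at $m=0$. \citet{CW23} set these terms to zero, which changes $\Delta(L)$ only when $L$ has one-way edges. The infimum in \eqref{eq:budget} separates over pairs and gives
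\begin{equation}\label{eq:cost}
\Delta(L)=\sum_e2s(e)\,\psi(a(e)),
\end{equation}
where
\[
\psi(a)=\frac12\min_{0\leq m\leq2}\Big\{(1+a)f\Big(\frac m{1+a}\Big)+(1-a)f\Big(\frac m{1-a}\Big)\Big\}.
\]
The expression in braces is jointly convex and lower semicontinuous. Hence $\psi$ is a \emph{cost profile}, by which we mean a continuous convex map $[0,1]\to[0,\infty]$ that vanishes at $0$ and is finite on $[0,1)$.

From now on $\psi$ is any cost profile and $\Delta$ is defined by \eqref{eq:cost}. This also covers the entropy production $\sum_{u\neq v}q(u,v)\log(q(u,v)/q(v,u))$. We write $\Lift(M,V)$ for the class of lifts with $\Delta(L)\leq V$, and set
\begin{equation}\label{eq:kappa}
\kappa=\inf_{0<a<1}\frac{\psi(a)}{a^2},\qquad K=\sup_{0<a<1}\frac{\psi(a)}{a^2}.
\end{equation}
The main cases are as follows. In the first four rows the minimizing $m$ can be taken to be a power mean of $1\pm a$, as in \citet{CW24}.
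\begin{center}
\begin{tabular}{llcc}
\toprule
cost & $\psi(a)$ & $\kappa$ & $K$\\
\midrule
$f(t)=t\log t-t+1$ & $1-\sqrt{1-a^2}$ & $1/2$ & $1$\\
$f(t)=t-1-\log t$ & $\frac12\sum_\pm(1\pm a)\log(1\pm a)$ & $1/2$ & $\log2$\\
$f(t)=(\sqrt t-1)^2$ & $\frac12(1-\sqrt{1-a^2})$ & $1/4$ & $1/2$\\
$f(t)=|t-1|$ & $a$ & $1$ & $\infty$\\
entropy production & $2a\operatorname{artanh}a$ & $2$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Measures of performance}

Let $L$ be a lift and let $\varphi:\X\to\R$ have $\pi$-mean zero. If $-LU=\varphi$, then the \emph{asymptotic variance} of $\varphi$ is
\begin{equation}\label{eq:av}
\sigma_L^2(\varphi):=\lim_{t\to\infty}\frac1t\Var\int_0^t\varphi(X_{t'})\,dt'=2\langle\varphi,U\rangle_{\hp}=2\Dir_L(U).
\end{equation}
The \emph{correlation time} is $\tcor(L)=\max_{\varphi\neq0}\sigma^2_L(\varphi)/(2\Var_\pi\varphi)$. We use the same notation for irreducible $\pi$-reversible generators on $\X$. For these, $1/\tcor$ is the spectral gap.

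The \emph{mixing time} $\tmix(L)$ is the first time at which the law of $Y_t$ is within $1/4$ of $\hp$ in total variation from every starting state. Sharp constants require a notion with no such threshold, and we use one in the spirit of \citet{LW95}.

\begin{definition}[Sampling time]
A \emph{cycle} of $L$ consists of an initial law on $\Y$ under which $X_0\sim\pi$, and a possibly randomized stopping time $\tau$ of finite mean such that $Y_\tau$ has the same law as $Y_0$. The \emph{sampling time} $\tind(L)$ is the infimum of $\E\tau$ over the cycles in which $X_\tau$ is independent of $X_0$.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Results on the asymptotic variance}

For $r:\X\to[0,\infty)$ of total mass $|r|>0$, define the \emph{resampling generator}
\[
R_r(x,y)=\frac{r(x)}{\pi(x)}\,\frac{r(y)}{|r|},\qquad x\neq y.
\]
At rate $r(x)/\pi(x)$ it replaces the state $x$ by a fresh draw from $r/|r|$. In stationarity it thus resamples $|r|$ times per unit time. It is $\pi$-reversible, and
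\begin{equation}\label{eq:Rform}
\Dir_{R_r}(h)=\min_{m\in\R}\sum_xr(x)(h(x)-m)^2 .
\end{equation}
Resampling ignores the graph of $M$, so $M+R_r$ is not available to the probabilist. Our first result says that irreversibility is an exact substitute for it. The proof is in Section \ref{sec:pfvar}.

\begin{theorem}[The optimal asymptotic covariances]\label{thm:var}
Assume that $\kappa>0$. Let $V>0$ and $\beta=2V/\kappa$.
\begin{enumerate}
\item\label{it:lower} (Domination) For every $L\in\Lift(M,V)$ there is an $r$ with $|r|=\beta$ such that
\[
\sigma_L^2(\varphi)\geq\sigma^2_{M+R_r}(\varphi)\qquad\text{for all mean-zero }\varphi:\X\to\R.
\]
\item\label{it:upper} (Achievability) For every $r$ with $|r|=\beta$ and every $\varepsilon>0$ there is an $L\in\Lift(M,V)$ such that
\[
\sigma_L^2(\varphi)\leq(1+\varepsilon)\,\sigma^2_{M+R_r}(\varphi)\qquad\text{for all mean-zero }\varphi:\X\to\R.
\]
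\end{enumerate}
\end{theorem}

An optimization over chains of unbounded size is thereby reduced to the choice of $n$ weights. As in the entropy game, optimizing the weights leads to a Chebyshev center. For $h:\X\to\R^n$, let $\rad(h)=\min_{m\in\R^n}\max_x|h(x)-m|$ be the Euclidean Chebyshev radius of its image. The quantities $\Dir_M(h)$ and $\Var_\pi h$ are summed over coordinates.

\begin{corollary}[Optimal values]\label{cor:values}
In the setting of Theorem \ref{thm:var}, every mean-zero $\varphi$ satisfies
\begin{equation}\label{eq:single}
\inf_{L\in\Lift(M,V)}\frac{\sigma_L^2(\varphi)}2=\max_{h:\X\to\R}\big\{2\langle\varphi,h\rangle_\pi-\Dir_M(h)-\beta\|h\|_\infty^2\big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:worst}
\sup_{L\in\Lift(M,V)}\frac1{\tcor(L)}=\min_{\substack{h:\X\to\R^n\\ \Var_\pi h=1}}\big\{\Dir_M(h)+\beta\rad(h)^2\big\}\geq\gap(M)+\beta .
\end{equation}
The last inequality is an equality if $M$ is vertex-transitive.
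\end{corollary}

\begin{rk}
Item \eqref{it:lower} is the jump-process form of inequality (17) in the arXiv version of \citet{DGS23}, read as a comparison between two chains, and our proof of it follows their argument. Item \eqref{it:upper} needs the hidden variable. If $\mathsf E$ is a tree and $\Y=\X$, then every lift is reversible and nothing is gained.
\end{rk}

\subsection{Results on the sampling and mixing times}

The geometry of $M$ does not affect the exchange rate in Theorem \ref{thm:var}. It does affect the cost of sampling. Let
\[
\mathcal A_V=\Big\{a\in[0,1]^{\mathsf E}:\ \sum_{e\in\mathsf E}2c(e)\psi(a(e))\leq V\Big\}
\]
be the compact convex set of affordable biases. For edge lengths $\ell\in[0,\infty)^{\mathsf E}$, let $d_\ell$ be the shortest-path pseudometric on $\X$ and put
\[
\|\ell\|_V=\max_{a\in\mathcal A_V}\sum_{e\in\mathsf E}2c(e)a(e)\ell(e).
\]

\begin{definition}[Routing time]
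For $V>0$, the \emph{routing time} of $M$ is
\begin{equation}\label{eq:Tstar}
T_*(V)=\max_{\ell\neq0}\ \frac{\sum_{x,y}\pi(x)\pi(y)d_\ell(x,y)}{\|\ell\|_V}.
\end{equation}
\end{definition}

In \eqref{eq:Tstar} Nature chooses a metric, and the probabilist replies with the biases that give the greatest speed in that metric. By duality (see Section \ref{sec:pfmix}), $T_*(V)$ is the least time in which a mass $\pi(x)\pi(y)$ can be sent from each $x$ to each $y$ through capacities $2c(e)a(e)$ with $a\in\mathcal A_V$.

\begin{theorem}[The optimal sampling and mixing times]\label{thm:mix}
Assume that $K<\infty$, and put $H'=H(\pi)+\log2$. For all $V>0$ and $\varepsilon>0$,
\begin{align}
\frac{T_*(V)}{1+\varepsilon}-\frac{KH'}{\varepsilon^2V}&\leq\inf_{L\in\Lift(M,V)}\tind(L)\leq T_*(V)+\frac{2K}V,\label{eq:ind}\\
\frac{T_*(V)}8-\frac{KH'}V&\leq\inf_{L\in\Lift(M,V)}\tmix(L)\leq2T_*(V)+\frac{4K}V.\label{eq:mix}
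\end{align}
One lift with $n+n^2$ states satisfies both upper bounds. In particular, for fixed $\psi$, the optimal sampling time is $(1+o(1))T_*(V)$ along any sequence of pairs $(M,V)$ with $VT_*(V)/H'\to\infty$.
\end{theorem}

\begin{rk}
For large $V$ we have $\mathcal A_V=[0,1]^{\mathsf E}$. Then $T_*(V)$ is the least congestion of the multicommodity flow that underlies the theorem of \citet{CLP99}, and the additive errors vanish as $V\to\infty$.
\end{rk}

\begin{rk}[The entropy term is needed]
Let $M$ be the rate-one simple random walk on a $3$-regular expander. Then $M\in\Lift(M,V)$ for every $V$, and $\tmix(M)=O(\log n)$. Suppose that $\kappa>0$. Taking $\ell\equiv1$ gives $T_*(V)\geq\bar d\sqrt{\kappa/V}$, where the mean graph distance $\bar d$ is of order $\log n$. Choosing $V$ to be a small constant shows that $H'$ cannot be replaced by $o(H')$ in \eqref{eq:mix}.
\end{rk}

\subsection{Results on sequential play of the entropy game}

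Let $\mathcal B=\{L_i\}_{i=1}^k$ be $\pi$-stationary generators on $\X$. A \emph{switching strategy} consists of an autonomous irreducible continuous-time chain $(\zeta_t)$ on a finite set and a map $\iota$ from that set to $\{1,\dots,k\}$. At time $t$ the probabilist runs $L_{\iota(\zeta_t)}$. The stationary law $\mathbf w$ of $\iota(\zeta_t)$ is a mixed strategy. Put
\[
M_{\mathbf w}=\sum_iw_i\,\frac{L_i+L_i^*}2 .
\]
This is the weighted Kullback--Leibler $f^*$-projection centroid of \citet{CW23}.

\begin{corollary}[The value of the game bounds the gain]\label{cor:game}
Suppose that $M_{\mathbf w}$ is irreducible, and let $L$ be the generator of $(X_t,\zeta_t)$. Take $M=M_{\mathbf w}$ and any positive $V\geq\sum_iw_i\Delta(L_i)$. If $\kappa>0$, then $L$ satisfies the conclusion of Theorem \ref{thm:var}\eqref{it:lower}. If $K<\infty$, then $\tind(L)$ and $\tmix(L)$ satisfy the lower bounds in \eqref{eq:ind} and \eqref{eq:mix}. When $\psi$ comes from $f$, the condition on $V$ holds for every switching strategy as soon as $V$ is at least the value $\inf_{M'}\max_iD_f(M'\|L_i)$ of the mixed strategy game.
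\end{corollary}

Note that the irreversibility of $(\zeta_t)$ is not charged here. The corollaries are proved in Sections \ref{sec:pfvalues} and \ref{sec:pfgame}.

\subsection{Examples}

\begin{example}[Entropy production]
Here $\kappa=2$, so $\beta=V$. Let $\X=\{0,1\}$, $c=c(0,1)$ and $\varphi=\mathbf 1_{\{1\}}-\pi(1)$. Then \eqref{eq:single} gives
\[
\inf_{L\in\Lift(M,V)}\sigma^2_L(\varphi)=\frac{8\pi(0)^2\pi(1)^2}{4c+V}.
\]
The inequality ``$\geq$'' is the uncertainty relation for occupation times of \citet{HLG23}. That relation is therefore sharp at every level of entropy production.
\end{example}

\begin{example}[Metropolis rejections]
Let $f(t)=|t-1|$. A best reply of Nature to $L$ is the Metropolis generator with rates $\min\{L(u,v),L^*(u,v)\}$, and $\Delta(L)$ is the stationary rate at which it rejects the moves of $L$. Since $\kappa=1$, a budget of one such move per unit time is worth exactly two resamplings per unit time.
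\end{example}

\begin{example}[Estimating is cheaper than sampling]
Let $M$ be the rate-one simple random walk on $(\mathbb Z/m\mathbb Z)^d$, with $d$ fixed. Let $f(t)=t\log t-t+1$ and $0<V\leq1$. The largest constant bias in $\mathcal A_V$ is $\alpha=\sqrt{V(2-V)}$.

We have $T_*(V)=\bar d/\alpha$, where $\bar d\sim dm/4$ is the mean distance. Indeed, $\ell\equiv1$ and Jensen's inequality give ``$\geq$''. For ``$\leq$'', note that uniformly chosen geodesics load all edges equally. So the numerator in \eqref{eq:Tstar} is at most $\bar d$ times the average of $\ell$, while the denominator is at least $\alpha$ times that average. Consequently
\[
\inf_{L\in\Lift(M,V)}\tcor(L)=\frac1{\gap(M)+4V},\qquad
\inf_{L\in\Lift(M,V)}\tind(L)\sim\frac{dm}{4\sqrt{V(2-V)}}.
\]
The second formula holds as $m\to\infty$ with $V\gg(\log m/m)^2$. In that range an effective sample costs a bounded amount of divergence, whereas an independent sample costs an amount of order $m\sqrt V$. The latter is also the order of the speed-up over $M$.
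\end{example}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:var}}\label{sec:pfvar}

For a flow $\Theta$ supported on the edges of a lift, write $\|\Theta\|^2=\sum_e\Theta^2/s$. Given $r$ and a mean-zero $\varphi$, let $h$ be the solution of $-(M+R_r)h=\varphi$ with $\sum_xr(x)h(x)=0$. Then
\begin{equation}\label{eq:h}
\pi\varphi=-\dv(c\nabla h)+rh,\qquad
\tfrac12\sigma^2_{M+R_r}(\varphi)=\langle\varphi,h\rangle_\pi=\Dir_M(h)+\sum_xr(x)h(x)^2 .
\end{equation}

\subsubsection*{Proof of item \eqref{it:lower}}
Put $r_0(x)=2\sum_{u\in p^{-1}(x)}\sum_vj(u,v)^2/s(u,v)$. Then
\[
|r_0|=4\sum_esa^2\leq2\Delta(L)/\kappa\leq\beta.
\]
Fix any $r\geq r_0$ with $|r|=\beta$. Let $h$ be as in \eqref{eq:h} and let $-LU=\varphi$. By \eqref{eq:adjoint}, \eqref{eq:parts} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\langle\varphi,h\rangle_\pi=-\langle U,L^*h\rangle_{\hp}=\sum_e(s\nabla h-j\bar h)\nabla U\leq\|s\nabla h-j\bar h\|\,\Dir_L(U)^{1/2}.
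\end{equation}
The cross term in the squared norm is $-2\sum_ej\nabla(h^2)$, which vanishes because $\dv j=0$. Also $\bar h(u,v)^2\leq2h(u)^2+2h(v)^2$. Hence
\[
\|s\nabla h-j\bar h\|^2=\sum_es(\nabla h)^2+\sum_e\frac{j^2}s\bar h^2\leq\Dir_M(h)+\sum_xr_0(x)h(x)^2\leq\langle\varphi,h\rangle_\pi .
\]
Thus $\langle\varphi,h\rangle_\pi\leq\Dir_L(U)$. By \eqref{eq:av} and \eqref{eq:h} this is the claim.

\subsubsection*{Proof of item \eqref{it:upper}}
The hidden variable will be a noisy record of the time spent in each state, which acts back on $X_t$ only when it is far out of balance. Feedback from past occupation is familiar from self-repellent walks; see \citet{DHE23}. To bound the variance we use a test function and a test flow, as in the variational principles for non-reversible chains of \citet{GL14}.

\smallskip
\emph{Step 1: rounding.} Fix $\delta\in(0,1/2)$ and choose $a\in(0,1)$ with $\psi(a)\leq(1+\delta)\kappa a^2$. For small $\omega>0$ there are integers $N_x\geq1$ such that $r'(x):=4a\omega N_x$ satisfies $r'\geq(1-2\delta)r$ and $|r'|\leq(1-\delta)\beta$. By \eqref{eq:Rform}, $\Dir_{M+R_{r'}}\geq(1-2\delta)\Dir_{M+R_r}$. Therefore
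\begin{equation}\label{eq:round}
\sigma^2_{M+R_{r'}}\leq\frac{\sigma^2_{M+R_r}}{1-2\delta},\qquad \frac{\psi(a)}{2a^2}|r'|\leq(1-\delta^2)V .
\end{equation}
It suffices to construct lifts $L_b$, $b\to\infty$, such that
\begin{equation}\label{eq:goal}
\Delta(L_b)\leq\frac{\psi(a)}{2a^2}|r'|+o(1),\qquad\sigma^2_{L_b}(\varphi)\leq(1+o(1))\,\sigma^2_{M+R_{r'}}(\varphi)
\end{equation}
uniformly in $\varphi$. Implicit constants below may depend on $M$, $a$, $\omega$ and $N=(N_x)$, but not on $b$ or $\varphi$.

\smallskip
\emph{Step 2: a loop.} Let $G=\mathbb Z^{\X}/\mathbb ZN$, and let $\mathbf e_x\in G$ be the images of the unit vectors. Thus $\sum_xN_x\mathbf e_x=0$. Each $\mathbf e_x$ has infinite order, because $n\geq2$ and all entries of $N$ are positive. On $\X\times G$, call the pairs $\{(x,z),(x,z+\mathbf e_x)\}$ \emph{vertical}, and the pairs $\{(x,z),(y,z)\}$ with $\{x,y\}\in\mathsf E$ \emph{horizontal}.

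Enumerate $\X$ as $x_1,\dots,x_n$, put $x_{n+1}=x_1$, and fix a spanning tree of $\mathsf E$. Define a path starting at $(x_1,0)$ as follows. For $i=1,\dots,n$ in turn, take $N_{x_i}$ vertical steps in the direction $+\mathbf e_{x_i}$, and then move horizontally along the tree from $x_i$ to $x_{i+1}$. This path is closed. Let $\Gamma^+(u,v)$ be its number of steps from $u$ to $v$ minus its number of steps from $v$ to $u$. For $u=(x,z)$ write $u^-=(x,-z)$, and set
\[
\Gamma(u,v)=\tfrac12\big(\Gamma^+(u,v)-\Gamma^+(u^-,v^-)\big).
\]
The flow $\Gamma$ is divergence-free and is nonnegative in each direction $+\mathbf e_x$. It satisfies
\begin{equation}\label{eq:odd}
\Gamma(u^-,v^-)=-\Gamma(u,v).
\end{equation}

For a finitely supported flow $\Theta$ on $\X\times G$, let $\Theta_z$ be its translate by $z\in G$, and let $\Theta^\sharp=\sum_{z\in G}\Theta_z$. Then
\begin{equation}\label{eq:sharp}
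\Gamma^\sharp\big((x,z),(x,z+\mathbf e_x)\big)=N_x,\qquad\Gamma^\sharp=0\ \text{ on horizontal edges}.
\end{equation}
The second identity holds because a closed walk on a tree crosses every edge equally often in the two directions.

\smallskip
\emph{Step 3: the lift.} Let $|z|$ be the word length in $G$ for the generators $\pm\mathbf e_x$, let $B_k=\{z:|z|\leq k\}$, and let $W=\sum_xN_x$. Then $\Gamma$ is supported in $\X\times B_W$. Since $|B_k|\leq(2k+1)^n$, for every integer $b\geq1$ there is a $k\geq W$ with
\[
|B_{k+b+W}|\leq(1+1/b)\,|B_{k-W}|.
\]
Put $Z=B_{k+b+W}$, $\Y=\X\times Z$ and $\hp(x,z)=\pi(x)/|Z|$. Call $(x,z)$ \emph{interior} if $|z|\leq k-W$. At most $n|Z|/b$ states are not interior.

For edges within $\Y$, let $s=c(x,y)/|Z|$ on the horizontal edges over $\{x,y\}$, and let $s=\omega N_x/(a|Z|)$ on the vertical edges over $x$. These edges connect $\Y$. Define
\[
\chi(z)=\min\Big\{1,\frac{(k+b-|z|)_+}b\Big\},\qquad j=\frac\omega{|Z|}\sum_{z\in G}\chi(z)\Gamma_z .
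\]
The flow $j$ is divergence-free and is supported on these edges. By \eqref{eq:sharp} and $0\leq\chi\leq1$, we have $|j|\leq as$ on vertical edges. On a horizontal edge with hidden coordinate $z'$, \eqref{eq:sharp} allows us to replace $\chi(z)$ by $\chi(z)-\chi(z')$ in the sum. Only terms with $|z-z'|\leq W$ contribute, and $\chi$ is $1/b$-Lipschitz. So $|j|/s=O(1/b)$ there.

For large $b$, the triple $(\hp,s,j)$ therefore defines a lift $L=L_b$ of $M$, with $p(x,z)=x$. Its cost is at most $\sum_x2\omega N_x\psi(a)/a+o(1)$. This is the first half of \eqref{eq:goal}.

\smallskip
\emph{Step 4: a test function.} Fix $\varphi$, and let $h$ be given by \eqref{eq:h} with $r'$ in place of $r$. Since $\sum_xN_xh(x)=0$, there is a homomorphism $g:G\to\R$ with $g(\mathbf e_x)=2ah(x)$. Regard $g$ as a function on $\X\times G$, and let $\Phi=\Gamma\bar g$. Then $\Phi_z=\Gamma_z\,(\bar g-2g(z))$, and so
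\begin{equation}\label{eq:divPhi}
\dv\Phi_z=\dv(\Gamma_z\bar g).
\end{equation}
Summing over $z$ and using \eqref{eq:sharp} gives
\[
\dv\Phi^\sharp(x,z)=N_x\big(g(z+\mathbf e_x)-g(z-\mathbf e_x)\big)=r'(x)h(x)/\omega .
\]

Since $g$ is odd, \eqref{eq:odd} gives $\Phi^\sharp(u^-,v^-)=\Phi^\sharp(u,v)$. The reflection $u\mapsto u^-$ sends an oriented vertical edge to a translate of its reversal. As $\Phi^\sharp$ is translation invariant and antisymmetric, it vanishes on vertical edges. Restricting it to $\Y$ thus preserves its divergence. Define two flows on the edges of $L$ by
\[
F=\frac\omega{|Z|}\sum_z\chi(z)\Phi_z,\qquad F'=\frac\omega{|Z|}\Phi^\sharp .
\]
By \eqref{eq:divPhi} and the preceding remarks,
\begin{equation}\label{eq:divF}
\dv F=\dv(j\bar g),\qquad\dv F'=r'h/|Z| .
\end{equation}
The two flows agree on every edge with an interior endpoint, because $\chi(z)=1$ for every translate $\Phi_z$ that meets such an edge. There are $O(|Z|/b)$ other edges. On them both flows are $O(\|h\|_\infty/|Z|)$, while $1/s=O(|Z|)$. Hence
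\begin{equation}\label{eq:err}
\|F-F'\|^2=O(\|h\|_\infty^2/b).
\end{equation}

\smallskip
\emph{Step 5: the variance.} Let $\Theta=s\nabla g-s\nabla h+F'-F$. By \eqref{eq:adjoint}, \eqref{eq:h} and \eqref{eq:divF},
\[
\dv\Theta=\hp\,(\varphi+L^*g).
\]
Let $-LU=\varphi$. We have $\langle L^*g,U\rangle_{\hp}=-\langle g,\varphi\rangle_{\hp}=0$, because $\hp$ is a product measure, $g$ depends only on $z$ and $\varphi$ only on $x$. Thus
\[
\Dir_L(U)=\langle\varphi+L^*g,U\rangle_{\hp}=-\sum_e\Theta\,\nabla U\leq\|\Theta\|\,\Dir_L(U)^{1/2},
\]
which gives $\sigma_L^2(\varphi)\leq2\|\Theta\|^2$.

Now $\nabla h$ lives on horizontal edges and $\nabla g$ on vertical ones. Therefore
\[
\|s\nabla g-s\nabla h\|^2\leq\Dir_M(h)+\sum_x\frac{\omega N_x}a\,4a^2h(x)^2=\Dir_M(h)+\sum_xr'(x)h(x)^2=\tfrac12\sigma^2_{M+R_{r'}}(\varphi).
\]
Since $r'$ is positive, \eqref{eq:h} also gives $\|h\|^2_\infty=O(\sigma^2_{M+R_{r'}}(\varphi))$. With \eqref{eq:err} and the triangle inequality we obtain
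\[
\sigma_L^2(\varphi)\leq\big(1+O(b^{-1/2})\big)\,\sigma^2_{M+R_{r'}}(\varphi).
\]
The lift does not depend on $\varphi$, so this proves \eqref{eq:goal}. In view of \eqref{eq:round}, taking $\delta$ small and then $b$ large completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:values}}\label{sec:pfvalues}

By Theorem \ref{thm:var}, both problems reduce to optimizing $M+R_r$ over the simplex $\{r\geq0:|r|=\beta\}$. Neither $\langle\varphi,h\rangle_\pi$ nor $\Dir_M(h)$ changes when a constant is added to $h$. So \eqref{eq:Rform} gives
\[
\tfrac12\sigma^2_{M+R_r}(\varphi)=\max_h\Big\{2\langle\varphi,h\rangle_\pi-\Dir_M(h)-\sum_xr(x)h(x)^2\Big\}.
\]
The expression in braces is affine in $r$ and concave in $h$. Sion's minimax theorem yields \eqref{eq:single}.

Next, $\gap(M+R_r)$ is the minimum of $\Dir_M(h)+\Dir_{R_r}(h)$ over centered $h:\X\to\R^n$ with $\Var_\pi h=1$. This expression is linear in the Gram matrix of $h$, which ranges over a compact convex set. It is concave in $r$ by \eqref{eq:Rform}. We may therefore exchange the maximum over $r$ with the minimum over $h$. A second exchange gives
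\[
\max_{|r|=\beta}\min_m\sum_xr(x)|h(x)-m|^2=\beta\rad(h)^2,
\]
which proves the identity in \eqref{eq:worst}.

The inequality follows from $\Dir_M(h)\geq\gap(M)\Var_\pi h$ and $\rad(h)^2\geq\Var_\pi h$. Suppose that $M$ is vertex-transitive. Take for the nonzero coordinates of $h$ an orthonormal basis of the eigenspace of $\gap(M)$, scaled so that $\Var_\pi h=1$. Then $|h(x)|$ is invariant under automorphisms and hence equals $1$. So $\rad(h)=1$, and equality holds. \qed

\subsection{Proof of Theorem \ref{thm:mix}}\label{sec:pfmix}

The lower bounds follow from an estimate on the distance travelled during a cycle. Its entropy term plays the role of the logarithm of the volume in the displacement bounds for reversible chains that go back to \citet{V85} and \citet{C85}.

\begin{lemma}\label{lem:disp}
Assume that $K<\infty$. Let $L$ be a lift whose edges between different fibres contribute at most $V>0$ to \eqref{eq:cost}. Then, for every cycle, all edge lengths $\ell$ and every $\varepsilon>0$,
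\[
\E\,d_\ell(X_0,X_\tau)\leq(1+\varepsilon)\Big(\E\tau+\frac{KH'}{\varepsilon^2V}\Big)\|\ell\|_V .
\]
\end{lemma}

\begin{proof}
Let $T=\E\tau$, which we may assume positive. Put
\[
\rho_x(u)=\E\Big[\mathbf 1_{\{X_0=x\}}\int_0^\tau\mathbf 1_{\{Y_t=u\}}\,dt\Big].
\]
For any functions $(g_x)_{x\in\X}$ on $\Y$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\E\big[g_{X_0}(Y_\tau)-g_{X_0}(Y_0)\big]=\sum_{x,u}\rho_x(u)Lg_x(u).
\end{equation}
The left side vanishes if $g_x$ does not depend on $x$. Hence $\sum_x\rho_x$ is a stationary measure, and it equals $T\hp$ by irreducibility. Thus $\theta_x(u)=\rho_x(u)/(T\hp(u))$ defines a probability vector $\theta(u)$ on $\X$. For an edge $e=\{u,v\}$ let $\xi(e)=\frac12\|\theta(u)-\theta(v)\|_1$.

We first show that $\xi$ is small on average. Let $\widetilde\theta(u)=(\theta(u)+\pi)/2$ and $g_x=\log\widetilde\theta_x$, so that $\log(\pi(x)/2)\leq g_x\leq0$. Using $\hp L=0$ and \eqref{eq:dynkin},
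\begin{align*}
\sum_{u\neq v}q(u,v)\,\mathrm{KL}\big(\widetilde\theta(u)\|\widetilde\theta(v)\big)
&=-\sum_{x,u}\hp(u)\widetilde\theta_x(u)Lg_x(u)\\
&=\frac1{2T}\E\big[g_{X_0}(Y_0)-g_{X_0}(Y_\tau)\big]\leq\frac{H'}{2T}.
\end{align*}
By Pinsker's inequality, each relative entropy on the left is at least $\xi^2/2$. Therefore
\begin{equation}\label{eq:xi}
\sum_e2s\,\xi^2\leq H'/T .
\end{equation}

Define $\alpha(e)$ by
\[
2s(e)\alpha(e)=\sum_x\big|\theta_x(u)q(u,v)-\theta_x(v)q(v,u)\big| .
\]
The right side is at most $q(u,v)+q(v,u)$. It is also at most
\[
|q(u,v)-q(v,u)|+2\xi(e)\min\{q(u,v),q(v,u)\}.
\]
So $\alpha\leq\min\{1,a+\xi\}$. Now apply \eqref{eq:dynkin} to the functions $u\mapsto d_\ell(x,p(u))$, and group the two orientations of each edge. This gives
\begin{equation}\label{eq:dist}
\E\,d_\ell(X_0,X_\tau)\leq T\,{\sum_e}'\,2s(e)\alpha(e)\ell(p(e)),
\end{equation}
where the primed sum is over edges between different fibres.

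If $\xi\leq\varepsilon a$, then $\alpha/(1+\varepsilon)\leq a$. Otherwise $\alpha/(1+\varepsilon)\leq\xi/\varepsilon$. In both cases
\[
\psi\Big(\frac\alpha{1+\varepsilon}\Big)\leq\psi(a)+\frac{K\xi^2}{\varepsilon^2}.
\]
Let $\lambda=1+KH'/(\varepsilon^2VT)$ and $\alpha'=\alpha/((1+\varepsilon)\lambda)$. By \eqref{eq:xi}, convexity and $\psi(0)=0$, we have $\sum'_e2s\,\psi(\alpha')\leq V$. For $e_0\in\mathsf E$ put
\[
a_0(e_0)=\sum_{e:\,p(e)=e_0}\frac{s(e)}{c(e_0)}\alpha'(e).
\]
The weights in this sum add up to at most $1$, so Jensen's inequality shows that $a_0\in\mathcal A_V$. The right side of \eqref{eq:dist} is therefore at most $(1+\varepsilon)\lambda T\|\ell\|_V$, as claimed.
\end{proof}

\subsubsection*{The lower bounds}
If $X_\tau$ is independent of $X_0$, then $\E\,d_\ell(X_0,X_\tau)$ is the numerator in \eqref{eq:Tstar}. So Lemma \ref{lem:disp} gives the lower bound in \eqref{eq:ind}.

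For \eqref{eq:mix}, use the cycle with $Y_0\sim\hp$ and $\tau=\tmix(L)$. Let $\gamma_x$ be the law of $X_\tau$ given $X_0=x$. It is within $1/4$ of $\pi$, so $\min\{\gamma_x,\gamma_y\}$ has mass at least $1/2$. The triangle inequality gives
\[
\tfrac12d_\ell(x,y)\leq\sum_z\gamma_x(z)d_\ell(x,z)+\sum_z\gamma_y(z)d_\ell(y,z).
\]
Averaging over $x$ and $y$ bounds the numerator in \eqref{eq:Tstar} by $4\,\E\,d_\ell(X_0,X_\tau)$. Now apply Lemma \ref{lem:disp} with $\varepsilon=1$.

\subsubsection*{The upper bounds}
As in \citet{CLP99}, we build the lift from a multicommodity flow. Here each commodity is carried by a random walk whose bias is just large enough.

A \emph{routing} is a family of flows $(I_x)_{x\in\X}$ on $\mathsf E$ with $\dv I_x=\pi(x)(\delta_x-\pi)$. Its \emph{load} is $J(e)=\sum_x|I_x(e)|$. Write $T_*=T_*(V)$. We claim that some routing and some $a\in\mathcal A_V$ satisfy
\begin{equation}\label{eq:load}
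J(e)\leq2T_*\,c(e)a(e)\qquad\text{for all }e\in\mathsf E .
\end{equation}
The vectors that dominate the load of some routing form a polyhedron that is closed upwards. Suppose that it misses the compact convex set $\{2T_*ca:a\in\mathcal A_V\}$. Strict separation then gives a nonzero $\ell\geq0$ with $\sum_e\ell J>T_*\|\ell\|_V$ for every routing. Routing along $\ell$-geodesics gives $\sum_e\ell J\leq\sum_{x,y}\pi(x)\pi(y)d_\ell(x,y)$. This contradicts \eqref{eq:Tstar} and proves the claim.

Fix such a routing. Let $T=T_*+2K/V$ and $\eta\in(0,1)$. The space $\Y$ consists of the \emph{home} states $y\in\X$ and, for each $x\in\X$, a \emph{layer} $\{(x,y):y\in\X\}$. Put $p(y)=p(x,y)=y$, $\hp(y)=(1-\eta)\pi(y)$ and $\hp(x,y)=\eta\pi(x)\pi(y)$. Define
\begin{gather*}
q\big(x,(x,x)\big)=\frac{\pi(x)}T,\qquad q\big((x,y),y\big)=\frac{\pi(x)\pi(y)}T,\\
q\big((x,y),(x,y')\big)=c(e)\frac{|I_x(e)|}{J(e)}+\frac{I_x(y,y')}{2T}\qquad\text{if }e=\{y,y'\}\in\mathsf E\text{ and }J(e)>0,
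\end{gather*}
and let $q=0$ elsewhere. These numbers are nonnegative by \eqref{eq:load}. By the formula for $\dv I_x$, the total flux into each state equals the total flux out of it. The support of $I_x$ connects $\X$, since $\dv I_x$ has nonzero sum over every nonempty proper subset. Hence $q$ and $\hp$ define an irreducible generator $L$, and it is a lift of $M$.

If $J(e)>0$, then the layer edges over $e$ have $\sum s=c(e)$ and common bias $J(e)/(2Tc(e))\leq a(e)T_*/T$. By convexity, the layer edges cost at most $VT_*/T$ in all. The remaining edges have $\sum2s=2/T$, and so cost at most $2K/T$. Thus $\Delta(L)\leq(VT_*+2K)/T=V$.

From home $x$ the chain enters layer $x$ at $(x,x)$, and it stays in that layer until it reaches a home state. By the ergodic theorem, the long-run fraction of these excursions that end at $y$ is $\pi(y)$. By the strong Markov property they are independent and identically distributed. So the endpoint of each excursion has law $\pi$, whatever $x$ is.

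Start from the law $\pi$ on the home states, and let $\tau$ be the end of the first excursion. This is a cycle, and $X_\tau$ is independent of $X_0$. Excursions end at the long-run rate $1/T$, so $\E\tau=T$. This proves the upper bound in \eqref{eq:ind}.

Finally, let $\eta\to0$. Deleting the time spent in the layers leaves a chain on $\X$ that resamples from $\pi$ at rate $1/((1-\eta)T)$. Its law at time $2T$ is within $e^{-2}$ of $\pi$. The rates out of layer states are proportional to $1/\eta$, so the time deleted before that chain reaches time $2T$ tends to $0$ in probability. Hence, from any starting state, $Y_{2T}$ agrees with the state of that chain at time $2T$ with probability $1-o(1)$. Moreover $\hp$ is within $\eta$ of the law $\pi$ on the home states. Since $e^{-2}<1/4$, we have $\tmix(L)\leq2T$ for small $\eta$. \qed

\subsection{Proof of Corollary \ref{cor:game}}\label{sec:pfgame}

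Let $\mu$ be the stationary law of $(\zeta_t)$. Then $\pi\otimes\mu$ is stationary for $L$, and the edges of $L$ form a connected graph. The flux from $(x,\zeta)$ to $(y,\zeta)$ is $\mu(\zeta)\pi(x)L_{\iota(\zeta)}(x,y)$. So $L$ is a lift of $M_{\mathbf w}$, and its edges between different fibres cost $\sum_iw_i\Delta(L_i)\leq V$. If $K<\infty$, Lemma \ref{lem:disp} applies and gives the lower bounds on $\tind(L)$ and $\tmix(L)$ as before.

For the variance, write $j=j'+j''$, where $j''$ comes from the moves of $\zeta$. Both flows are divergence-free, and $j''$ lives within fibres. Hence $\dv(j''\bar h)=0$ for every function $h$ on $\X$. We may therefore replace $j$ by $j'$ in \eqref{eq:CS} and in the definition of $r_0$. The rest of that proof is unchanged.

The last assertion follows from $\Delta(L_i)\leq\inf_{M'}\max_{i'}D_f(M'\|L_{i'})$. \qed

\end{document}
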